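# Optimal rates for nonmonotone convex games with a Minty solution: the role of the number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the dimension-free oracle complexity of convex games with $k\ge2$ players whose Nikaido–Isoda bifunction $f$ has a Minty solution. Let the strategy set have diameter at most $D$, and let $f$ be $M$-Lipschitz in its second variable. The smallest gap (the sum of the players' regrets) that $N$ oracle calls can guarantee has order $MD\min\{k,N^\alpha\}/\sqrt N$. Here $\alpha=1/2$ if $f$ is merely continuous in its first variable, $\alpha=1/4$ if it is $M$-Lipschitz in that variable, and $\alpha=0$ if it is moreover of Lipschitz type with constants $M/D$. In the first two cases, the rate is attained by a strongly convergent projection algorithm without linesearch, and weakening the Minty condition to its variational form costs a factor of exact order $1+\ln\max\{1,N^\alpha/k\}$. The lower bounds hold in high finite dimension, for randomized algorithms, even when a whole linesearch counts as one call.

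**Keywords** Nonmonotone equilibrium problem · Nash equilibrium · Minty solution · Lipschitz-type condition · Oracle complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 91A10 · 65K15

## 1 Introduction

Let $\mathbb H=\mathbb H_1\times\dots\times\mathbb H_k$ be a product of real Hilbert spaces, and let $\Omega=\Omega_1\times\dots\times\Omega_k$ be nonempty, closed and convex. Player $i$ chooses $x_i\in\Omega_i$ and pays $c_i(x)=c_i(x_i,x_{-i})$. The Nikaido–Isoda bifunction [15] and the gap function of the game are

$$f(x,y)=\sum_{i=1}^k\big[c_i(y_i,x_{-i})-c_i(x)\big],\qquad g(x)=-\inf_{y\in\Omega}f(x,y)=\sum_{i=1}^k r_i(x),$$

where $r_i(x)=c_i(x)-\inf_{y_i\in\Omega_i}c_i(y_i,x_{-i})$ is the regret of player $i$. The zeros of $g$ are the Nash equilibria, that is, the solutions of the equilibrium problem $\mathrm{EP}(\Omega,f)$.

Write $\partial_2f(z,x)$ for the subdifferential of $f(z,\cdot):\Omega\to\mathbb R$ at $x$. In the absence of monotonicity, one usually assumes that one of the following sets is nonempty:

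$$S_M=\{p\in\Omega: f(z,p)\le0\ \ \forall z\in\Omega\},$$

$$S_V=\{p\in\Omega:\langle w,p-z\rangle\le0\ \ \forall z\in\Omega,\ \forall w\in\partial_2f(z,z)\}.$$

Their elements are the Minty solutions and the variational Minty solutions. Clearly $S_M\subset S_V$.

Strodiot et al. [18] and Dinh and Kim [7] gave strongly convergent projection algorithms for general bifunctions with $S_M\neq\emptyset$. Dinh, Thanh, Tuyen and Chen [8] recently removed the assumption of joint weak continuity. Their methods separate the current point $x$ from $S_M$ by a half-space

$$\Upsilon(z,x)=\{u\in\mathbb H: f(z,x)+\langle w,u-x\rangle\le0\},\qquad w\in\partial_2f(z,x).\tag{1}$$

When $f$ is of Lipschitz type, the trial point $z$ comes from a proximal step. Otherwise it comes from a linesearch along an arbitrary sequence decreasing to zero. The latter method is tested on a nonsmooth Nash–Cournot market. No rate is proved in [8], which leaves open how much the Lipschitz-type condition is worth and whether a good linesearch can compensate for its absence.

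Rates are known for variational inequalities with a Lipschitz operator. The gap decays like $N^{-1/2}$ under the Minty condition [6] (see [2] for games), compared with $N^{-1}$ for smooth convex–concave zero-sum games [14]. Methods that are polynomial in the dimension and in $\log(1/\varepsilon)$ exist for Lipschitz operators [1], and for set-valued operators whose resolvent is available [17]. These results do not give the optimal dimension-free rate for nonsmooth games.

We show that this rate is governed by the number of players. Assume that each cost is convex in the player's own variable, that $\operatorname{diam}\Omega\le D$, that $f(x,\cdot)$ is $M$-Lipschitz, and that $k\ge2$. An oracle call at $x$ returns the functions $c_i(\cdot,x_{-i})$. Our contributions are the following.

- If $S_M\ne\emptyset$, the best gap that $N$ calls can guarantee, uniformly in the dimension, has the order shown below.

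| Regularity of $f$ | $\alpha$ | Optimal gap |
|---|---|---|
| $f(\cdot,y)$ continuous | $1/2$ | $MD\min\{kN^{-1/2},1\}$ |
| $f(\cdot,y)$ is $M$-Lipschitz | $1/4$ | $MD\min\{kN^{-1/2},N^{-1/4}\}$ |
| in addition, Lipschitz type with constants $M/D$ | $0$ | $MD\,N^{-1/2}$ |

- One algorithm attains the first two rates. It converges strongly, uses no linesearch and needs no constants. Thus, for a fixed number of players, the Lipschitz-type condition does not improve the order of the rate.
- If only $S_V\neq\emptyset$, the first two rates are multiplied by $1+\ln\max\{1,N^\alpha/k\}$, and this factor is sharp.
- The lower bounds allow randomization and exact searches along segments. They therefore cover every choice of the linesearch sequence in [8].

The upper bounds combine nested projections [19, 18], damped best responses [20] and the half-spaces (1), with $z$ chosen as a unilateral deviation from $x$. Best-response cuts of a different kind appear in mixed-integer games [9]. The lower bounds use randomly hidden directions, as in [13, 5], and a version of the Lin–Sternfeld map without approximate fixed points [11] (see also [3, 10]). Their main ingredient is a game in which many players have substantial regret, although together they violate the Minty inequality by only a bounded multiple of one player's share.

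Section 2 gives the algorithms and states the lower bounds. Section 3 constructs the examples that prove them.

## 2 Main results

We use the following assumptions, with $M,D>0$.

- **(B1)** $\operatorname{diam}\Omega\le D$, and $c_i(\cdot,x_{-i})$ is convex for all $i$ and $x\in\Omega$.
- **(B2)** $f(x,\cdot)$ is $M$-Lipschitz and $f(\cdot,y)$ is continuous on $\Omega$, for all $x,y\in\Omega$.
- **(B3)** $f(\cdot,y)$ is $M$-Lipschitz on $\Omega$ for all $y\in\Omega$.
- **(B4)** The Lipschitz-type condition [12] holds with $L=M/D$:
$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|^2+L\|y-z\|^2\quad\forall x,y,z\in\Omega.$$

Let $\mathcal G_{1/2}$, $\mathcal G_{1/4}$ and $\mathcal G_0$ be the classes of $k$-player games satisfying (B1)–(B2), (B1)–(B3) and (B1)–(B4), respectively. For the class $\mathcal G_\alpha$, put

$$\mu_N=\min\{k,N^\alpha\},\qquad \Lambda_N=N^\alpha/\mu_N.$$

Both quantities are at least $1$ and nondecreasing in $N$.

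**Remark 1** Assume (B1) and (B2).

- Best responses exist by weak compactness. The function $g$ is lower semicontinuous, and $0\le g\le MD$.
- The function $u\mapsto\inf_{y\in\Omega}\{f(z,y)+M\|u-y\|\}$ is a convex $M$-Lipschitz extension of $f(z,\cdot)$. Hence $\partial_2f(z,x)$ has an element of norm at most $M$. Our algorithms select such an element, for instance the one of least norm.
- If $c_i(p_i,\cdot)\equiv0$ for all $i$, then $f(x,p)=-\sum_ic_i(x)$. In that case $p\in S_M$ if and only if $\sum_ic_i\ge0$ on $\Omega$.

**Example 1** Let $\Omega=[0,1]^2$ and $c_1=c_2=(x_1+x_2-1)_+$, where $t_+=\max\{t,0\}$. Then $0\in S_M$. The bifunction is not quasimonotone, since $f(x,y)=f(y,x)=1$ for $x=(1,0)$ and $y=(0,1)$. It is not of Lipschitz type for any constants, since $f(x,y)+f(y,x)=-4t$ for $x=(\frac12+t,\frac12+t)$ and $y=(\frac12-t,\frac12-t)$, $0<t\le\frac12$.

**Lemma 1** Let $\Omega=C_1\supset C_2\supset\cdots$ be nonempty closed convex sets with $\operatorname{diam}\Omega\le D$. Let $x^1\in\Omega$, $x^s=P_{C_s}(x^1)$ and $\Delta_s=\|x^{s+1}-x^s\|$. Then $\{x^s\}$ converges strongly and $\sum_s\Delta_s^2\le D^2$. In particular, for every $N$ there is an index $s$ with

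$$N/2<s\le N,\qquad \Delta_s\le D\sqrt{2/N}.\tag{2}$$

*Proof* For $t>s$ we have $x^t\in C_s$, so $\langle x^t-x^s,x^s-x^1\rangle\ge0$. Therefore

$$\|x^t-x^s\|^2\le\|x^t-x^1\|^2-\|x^s-x^1\|^2 .$$

The numbers $\|x^s-x^1\|^2$ are thus nondecreasing and at most $D^2$, and all the claims follow. $\square$

**Lemma 2** If $x,z\in\Omega$ differ only in the $i$-th block, then $f(z,x)=c_i(x)-c_i(z)=-f(x,z)$.

*Proof* For $l\ne i$ we have $(x_l,z_{-l})=z$, so only the $i$-th summand of $f(z,x)$ remains. The same holds with $x$ and $z$ interchanged. $\square$

Lemma 2 converts a player's regret directly into the depth of a cut. This is why no linesearch is needed.

**Algorithm 1.**

*Initialization.* Choose $x^1\in\Omega$ and put $C_1=\Omega$.

*Iteration $s$* ($s=1,2,\dots$).

*Step 1.* For each $i$, compute a best response $y_i^s$ to $x^s_{-i}$.

*Step 2.* Choose a player $i$ with the largest regret $r_i(x^s)$, and put
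$$z^s=(y^s_i,x^s_{-i}),\qquad \bar z^s=x^s+s^{-1/4}(y^s-x^s).$$

*Step 3.* Put $C_{s+1}=C_s\cap\Upsilon(z^s,x^s)\cap\Upsilon(\bar z^s,x^s)$ and $x^{s+1}=P_{C_{s+1}}(x^1)$.

**Theorem 1** *Let the game belong to $\mathcal G_\alpha$ with $\alpha\in\{\frac14,\frac12\}$, and let $S_M\neq\emptyset$. Then the sequence of Algorithm 1 converges strongly to a Nash equilibrium, and*

$$\sum_{s=1}^\infty\max_ir_i(x^s)^2\le M^2D^2,\qquad \min_{s\le N}g(x^s)\le\frac{3MD\,\mu_N}{\sqrt N}.$$

*Proof* We establish three statements.

*Statement 1. Lemma 1 applies, and $f(z,x^s)\le M\Delta_s$ for $z\in\{z^s,\bar z^s\}$.*

For $p\in S_M$ we have $f(z,x^s)+\langle w,p-x^s\rangle\le f(z,p)\le0$. Hence $S_M\subset C_s$ for all $s$. Since $x^{s+1}\in\Upsilon(z,x^s)$, we get $f(z,x^s)\le\langle w,x^s-x^{s+1}\rangle\le M\Delta_s$.

*Statement 2. The first inequality holds, and the limit is an equilibrium.*

By Lemma 2, $\max_ir_i(x^s)=f(z^s,x^s)\le M\Delta_s$, and Lemma 1 gives the inequality. Moreover $g(x^s)\le kM\Delta_s\to0$. By lower semicontinuity, $g$ vanishes at the limit.

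*Statement 3. The second inequality holds.*

If $\mu_N=k$, it follows from the first one. If $\mu_N=\sqrt N$, it follows from $g\le MD$. It remains to treat $\alpha=\frac14$ and $\mu_N=N^{1/4}$. With $\lambda=s^{-1/4}$, convexity, Statement 1 and (B3) give

$$0=f(\bar z^s,\bar z^s)\le(1-\lambda)f(\bar z^s,x^s)+\lambda f(\bar z^s,y^s)\le M\Delta_s+\lambda\big(\lambda MD-g(x^s)\big).$$

Thus $g(x^s)\le s^{-1/4}MD+s^{1/4}M\Delta_s$. For the index in (2), this is at most $3MDN^{-1/4}$. $\square$

**Remark 2** The two estimates remain true if $C_s$ in Step 3 is replaced by $\Omega\cap\{u:\langle u-x^s,x^1-x^s\rangle\le0\}$. Indeed, this set contains $C_s$, and the inequality in the proof of Lemma 1 still holds for $t=s+1$. So three half-spaces suffice for the rate. We use the full intersection only to prove strong convergence.

The half-spaces (1) need not contain $S_V$. The next algorithm uses instead the half-spaces of [18],

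$$\Pi(z)=\{u\in\mathbb H:\langle w,u-z\rangle\le0\},\qquad w\in\partial_2f(z,z).$$

**Algorithm 2.**

*Initialization.* Choose $x^1\in\Omega$ and put $C_1=\Omega$.

*Iteration $s$* ($s=1,2,\dots$).

*Step 1.* Compute $y^s$ as in Algorithm 1. Put $J_s=\lceil2\log_2\Lambda_s\rceil$ and
$$y(t)=x^s+t(y^s-x^s),\qquad\varphi_i(t)=c_i(y_i(t),x^s_{-i}).$$

*Step 2.* If $J_s=0$, put $z^s=x^s$. Otherwise choose $i\le k$ and $1\le j\le J_s$ maximizing $\varphi_i(2^{-j})-\varphi_i(2^{1-j})$, and put $z^s=(y_i(2^{-j}),x^s_{-i})$. In both cases put $\bar z^s=y(\lambda_s)$, where $\lambda_s=2^{-J_s}/(2\mu_s)$.

*Step 3.* Put $C_{s+1}=C_s\cap\Pi(z^s)\cap\Pi(\bar z^s)$ and $x^{s+1}=P_{C_{s+1}}(x^1)$.

**Theorem 2** *Let the game belong to $\mathcal G_\alpha$ with $\alpha\in\{\frac14,\frac12\}$, and let $S_V\ne\emptyset$. Then the sequence of Algorithm 2 converges strongly to a Nash equilibrium, and*

$$\min_{s\le N}g(x^s)\le\frac{5MD\,\mu_N(1+\ln\Lambda_N)}{\sqrt N}.$$

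*Proof* Every $C_s$ contains $S_V$, so Lemma 1 applies. For $z\in\{z^s,\bar z^s\}$ and the selected subgradient $w$, the inclusion $x^{s+1}\in\Pi(z)$ gives $\langle w,x^s-z\rangle\le M\Delta_s$. Consequently,

$$f\big(z,z+\theta(z-x^s)\big)\ge-\theta M\Delta_s\quad\text{whenever }\theta\ge0\text{ and }z+\theta(z-x^s)\in\Omega.\tag{3}$$

Put $t=2^{-J_s}\le\Lambda_s^{-2}$ and split the gap as

$$g(x^s)=-f(x^s,y(t))+\sum_{i=1}^k\sum_{j=1}^{J_s}\big[\varphi_i(2^{-j})-\varphi_i(2^{1-j})\big].$$

By Lemma 2 and (3) with $z=z^s$ and $\theta=1$, the largest bracket is at most $M\Delta_s$. Since $J_s>0$ forces $\mu_s=k$, the double sum is at most $\mu_sJ_sM\Delta_s$.

If $\alpha=\frac12$, then (B2) gives $-f(x^s,y(t))\le tMD\le\mu_sMD/\sqrt s$. If $\alpha=\frac14$, then $t\le\mu_s^2/\sqrt s$. In that case (B3) and (3), with $z=\bar z^s$ and $\theta=2\mu_s-1$, give

$$-f(x^s,y(t))\le\lambda_sMD-f(\bar z^s,y(t))\le\frac{\mu_sMD}{2\sqrt s}+2\mu_sM\Delta_s.$$

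In both cases, the index in (2) satisfies

$$g(x^s)\le\sqrt2\,\big(J_N+\tfrac52\big)\frac{MD\mu_N}{\sqrt N}\le\frac{5MD\mu_N(1+\ln\Lambda_N)}{\sqrt N}.$$

These indices tend to infinity with $N$, so $\liminf_s g(x^s)=0$. Hence $g$ vanishes at the limit. $\square$

For Lipschitz-type bifunctions, the extragradient method of [16] removes the dependence on $k$. We include the standard argument.

**Proposition 1** *Assume (B1), (B2), (B4) and $S_M\ne\emptyset$. Starting from $x^1\in\Omega$, let $y^s$ minimize $f(x^s,\cdot)+2L\|\cdot-x^s\|^2$ over $\Omega$, and let $x^{s+1}$ minimize $f(y^s,\cdot)+2L\|\cdot-x^s\|^2$ over $\Omega$. Then $\min_{s\le N}g(y^s)\le9MD/\sqrt N$.*

*Proof* Put $e_s=\|x^s-y^s\|$. The optimality condition for $y^s$ and (B4) give

$$f(y^s,u)\ge4L\langle x^s-y^s,u-y^s\rangle-Le_s^2-L\|u-y^s\|^2\quad\forall u\in\Omega.\tag{4}$$

For $p\in S_M$, the optimality condition for $x^{s+1}$ gives

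$$0\ge f(y^s,p)\ge f(y^s,x^{s+1})+4L\langle x^s-x^{s+1},p-x^{s+1}\rangle.$$

Inserting (4) with $u=x^{s+1}$ and expanding, we obtain $e_s^2\le2\|x^s-p\|^2-2\|x^{s+1}-p\|^2$. Hence $\min_{s\le N}e_s\le D\sqrt{2/N}$.

For $v\in\Omega$ and $t\in(0,1]$, convexity and (4) with $u=y^s+t(v-y^s)$ give

$$tf(y^s,v)\ge-L(4e_stD+e_s^2+t^2D^2).$$

Taking $t=e_s/D$, or $t\to0$ if $e_s=0$, yields $g(y^s)\le6LDe_s=6Me_s$. $\square$

We now describe the model for the lower bounds. In a *call of size $b$*, an algorithm submits $b$ points of $\Omega$. It receives the functions $c_i(\cdot,z_{-i})$ for every $i$ and every $z$ in the convex hull of these points. The algorithm knows $\Omega$. Its calls and its output $\hat x\in\Omega$ are arbitrary measurable functions of a random seed and of the earlier answers.

A call of size $1$ at $z$ provides all best responses, proximal points and subgradients associated with $f(z,\cdot)$. A call of size $2$ provides any linesearch on a segment.

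**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$, $N,b\ge1$ and $M,D>0$.*

*(i) Let $\alpha\in\{0,\frac14,\frac12\}$. There is a strategy set $\Omega$ of dimension $O(N^2\ln(2bN))$ with this property: for every randomized algorithm making $N$ calls of size $b$, some game in $\mathcal G_\alpha$ on $\Omega$ has $S_M\neq\emptyset$ and satisfies*

$$g(\hat x)\ge c\,MD\,\mu_N/\sqrt N$$

*with probability at least $9/10$.*

*(ii) Let $\alpha\in\{\frac14,\frac12\}$. The same holds with $S_V\ne\emptyset$ in place of $S_M\ne\emptyset$, and with the bound*

$$g(\hat x)\ge c\,MD\,\mu_N(1+\ln\Lambda_N)/\sqrt N.$$

The proof occupies Section 3. Each iteration of the three methods above uses at most three calls of size $1$ and reveals the gap of the point being estimated. Since $\mu_N$ and $\Lambda_N$ are nondecreasing and $g\le MD$, we obtain the following.

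**Corollary 1** *Let $k\ge2$ and $b\ge1$. Consider the best gap that $N$ calls of size $b$ can guarantee on $\mathcal G_\alpha$, uniformly in the dimension, either surely or with probability at least $1/2$. Up to absolute constants, it equals*

- *$MD\mu_N/\sqrt N$ for games with $S_M\ne\emptyset$, when $\alpha\in\{0,\frac14,\frac12\}$;*
- *$MD\mu_N(1+\ln\Lambda_N)/\sqrt N$ for games with $S_V\neq\emptyset$, when $\alpha\in\{\frac14,\frac12\}$.*

**Remark 3** Let $S_M\neq\emptyset$.

- If $E=MD/\varepsilon$ exceeds an absolute constant, the number of calls needed for gap $\varepsilon$ has order $k^2E^2$ on $\mathcal G_{1/2}$, order $\min\{k,E\}^2E^2$ on $\mathcal G_{1/4}$, and order $E^2$ on $\mathcal G_0$.
- The dependence on $k$ concerns the sum of the regrets. For the largest single regret, the optimal rate on each of the three classes is $MD/\sqrt N$ for every $k\ge2$. This follows from Theorem 1 and from Theorem 3 for two players, after adding players with a single strategy.

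## 3 Worst-case examples

Throughout this section,

$$n=4N,\qquad\tau=n^{-1/2},\qquad d=\lceil n+50n\ln(30bn^3)\rceil,$$

and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. A *frame* is an orthonormal system $a_1,\dots,a_n$ in $\mathbb R^d$.

Our games depend on a frame, but their strategy set does not. It is a product of at most $3n$ balls $\varrho\mathbb B$, and it has diameter at most $5$. Players who are not mentioned have one strategy and zero cost. We rescale to the prescribed $M$ and $D$ at the end.

Call $x\in\Omega$ *$j$-blind* if each of its components $\xi$, lying in a factor $\varrho\mathbb B$, satisfies

$$|\langle\xi,a_l\rangle|\le\varrho\tau/5\quad\text{for all }l>j.$$

The $j$-blind points form a convex set. Call a family of games *concealed* if, for $0\le j\le2N$, the functions $c_i(\cdot,x_{-i})$ at $j$-blind points $x$ are given by a measurable formula involving only $x$ and $a_1,\dots,a_{j+2}$.

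**Lemma 3** For every concealed family and every algorithm making $N$ calls of size $b$, there is a frame for which $\hat x$ is $2N$-blind with probability at least $9/10$.

*Proof* Draw the frame uniformly at random, and regard $\hat x$ as call number $N+1$. Consider the simulated run in which call $t$ is always answered by the formula for $j=2t-2$. In this run, the points of call $t$ depend only on the seed and on $a_1,\dots,a_{2t-2}$.

Given these data, each $a_l$ with $l>2t-2$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. In dimension $q$, a spherical cap $\{a:\langle e,a\rangle\ge\eta\}$, with $\|e\|=1$ and $0\le\eta<1$, has measure at most $\exp(-q\eta^2/2)$ [4, Lemma 2.2]. Hence a given component and a given $l$ violate blindness with probability at most $2\exp(-(d-n)/(50n))$.

There are at most $(N+1)\cdot b\cdot3n\cdot n\le\frac32bn^3$ such events. So, with probability at least $9/10$, the points of call $t$ are $(2t-2)$-blind for every $t$. On this event their convex hulls are blind too, and the true run coincides with the simulated one. Averaging over frames gives the claim. $\square$

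Both examples use the set $V=(\tau\mathbb B)^n$. For $v=(v^1,\dots,v^n)\in V$, put

$$\delta_j(v)=\tau-\langle v^j,a_j\rangle\in[0,2\tau].$$

These affine functions all vanish at $p=(\tau a_1,\dots,\tau a_n)$, and $\|p\|=1$. If $v$ is part of a $j$-blind point, then

$$\delta_l(v)\ge\tau/2\quad\text{for all }l>j.\tag{5}$$

**Example 2 (two players, Lipschitz type).** Player 1 chooses $v\in V$ and player 2 chooses $u\in2\mathbb B$. Put $q=\tau\sum_ja_j$, a unit vector, and

$$\sigma_j=\min\{\delta_j(v),\tfrac\tau2\},\qquad\theta_j=\Big(1-\frac2\tau\Big(\sum_{l<j}\sigma_l^2\Big)^{1/2}\Big)_+,\qquad H(v)=\sum_j\sigma_j\theta_ja_j.$$

The costs are

$$c_1=\sum_j(\langle u,a_j\rangle-\tau)_+\,\delta_j(v),\qquad c_2=\langle H(v),q-u\rangle=-\sum_j\sigma_j\theta_j(\langle u,a_j\rangle-\tau).$$

**Lemma 4** The family of Example 2 is concealed, and $(p,q)\in S_M$. Each cost is affine in the player's own variable. The bifunction is $18$-Lipschitz in each variable and of Lipschitz type with constants $3/2$. At every $2N$-blind point, $g\ge\tau/8$.

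*Proof* We have $c_1(p,\cdot)=c_2(\cdot,q)=0$. Also $c_1+c_2\ge0$, because $0\le\sigma_j\theta_j\le\delta_j(v)$. By Remark 1, $(p,q)\in S_M$.

Next we show that $H$ is $3$-Lipschitz. Let $e=\|v-v'\|$, and use primes for quantities at $v'$. Then $\|\sigma-\sigma'\|\le e$ and $|\theta_j-\theta_j'|\le2e/\tau$. If $\theta_j\ge\theta_j'$, then

$$|\sigma_j\theta_j-\sigma_j'\theta_j'|\le|\sigma_j-\sigma_j'|+\frac{2e}\tau\,\sigma_j\mathbf 1_{\{\theta_j>0\}},$$

and the symmetric bound holds otherwise. Since $\sum_{\theta_j>0}\sigma_j^2\le\tau^2/2$, and likewise at $v'$, we get $\|H(v)-H(v')\|\le3e$.

Therefore $f(x,y)=\langle F(x),y-x\rangle$, where

$$F(v,u)=-\Big(\big((\langle u,a_j\rangle-\tau)_+a_j\big)_{j=1}^n,\ H(v)\Big)$$

is $3$-Lipschitz and bounded by $3$. The stated constants follow.

Let $(v,u)$ be $j$-blind with $j\le2N$. By (5), $\sigma_{j+1}=\tau/2$, so $\theta_l=0$ for $l\ge j+2$. Also $\langle u,a_l\rangle<\tau$ for $l>j$. Hence $c_1(\cdot,u)$ and $c_2(v,\cdot)$ involve only $a_1,\dots,a_{j+1}$, and the family is concealed.

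At such a point, let $l$ be the first index with $\sum_{i\le l}\sigma_i^2\ge\tau^2/16$. Then $\theta_i\ge\frac12$ for $i\le l$, so $\|H(v)\|\ge\tau/8$. The deviations to $p$ and to $2H(v)/\|H(v)\|$ give

$$g\ge c_1+c_2+2\|H(v)\|-\langle H(v),q\rangle\ge\|H(v)\|\ge\tau/8.\qquad\square$$

The next example needs a vector field that points outward far from the origin and whose zeros are hidden. The construction adapts that of Lin and Sternfeld [11].

**Lemma 5** There is an absolute integer $K\ge8$ such that every frame determines a map $G:\mathbb R^d\to\mathbb B$ with the following properties.

- (a) $G$ is $\frac14$-Lipschitz.
- (b) If $\|Q\|\ge K$, then $\big\|G(Q)-Q/\|Q\|\big\|\le\frac14$. Consequently $\langle G(Q),Q\rangle\ge-K$ for all $Q$.
- (c) If $0\le j\le n-2$ and $|\langle Q,a_l\rangle|\le\frac15$ for all $l>j$, then $\|G(Q)\|=1$, and $G(Q)$ depends only on $Q$ and $a_1,\dots,a_{j+2}$.

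*Proof* Let $\gamma$ be the piecewise affine path with $\gamma(0)=0$ and $\gamma(i)=a_i$ for $1\le i\le n$, extended as a constant on each side of $[0,n]$. Put $\Gamma=\gamma([0,n])$.

*Statement 1. If $s,t\in[0,n]$ and $\|\gamma(s)-\gamma(t)\|<1/\sqrt2$, then $|s-t|\le3\|\gamma(s)-\gamma(t)\|$.*

Let $s<t$. If $s,t\in[i,i+1]$, the $a_{i+1}$-coordinates differ by $t-s$. If $s=i-s'$ and $t=i+t'$ with $s',t'\in(0,1]$, the $a_i$- and $a_{i+1}$-coordinates differ by $|s'-t'|$ and $t'$, and $s'+t'\le|s'-t'|+2t'$. In every other case $\gamma(s)\perp\gamma(t)$ and $\|\gamma(t)\|\ge1/\sqrt2$, which is excluded.

Now put $\eta(u)=48\operatorname{dist}(u,\Gamma)$. If $\eta(u)>2$, let $T(u)=0$. If $\eta(u)\le2$, define

$$t(u)=\min\big\{t+6\|u-\gamma(t)\|:\ t\in[0,n],\ \|u-\gamma(t)\|\le\tfrac14\big\},$$

$$s(u)=t(u)+1-4\min\{\eta(u),1\},\qquad T(u)=\min\{1,2-\eta(u)\}\,\gamma(s(u)).$$

Then $\|T\|\le1$. When $\eta(u)\le2$, fix $t_0\in[0,n]$ such that $\gamma(t_0)$ is nearest to $u$, and put $e_0=\|u-\gamma(t_0)\|\le\frac1{24}$.

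*Statement 2. $T$ is $329$-Lipschitz. If $\eta(u)\le 2$, then $t_0\le t(u)\le t_0+\eta(u)/8$, and hence $s(u)\le t_0+1$.*

Let $t$ be admissible in the minimum, and put $e=\|u-\gamma(t)\|\ge e_0$. Statement 1 gives $|t-t_0|\le3(e+e_0)$, so

$$t+6e\ge t_0+3(e-e_0).$$

The choice $t=t_0$ has value $t_0+6e_0=t_0+\eta(u)/8$. This proves the bounds on $t(u)$, and it shows that a minimizer has $e\le3e_0\le\frac18$.

Let $\|u-u'\|\le\frac18$. If $\eta\le2$ at both points, a minimizer for one is admissible for the other, so $|t(u)-t(u')|\le6\|u-u'\|$. Thus

$$\|T(u)-T(u')\|\le(48+198\sqrt2)\|u-u'\|\le329\|u-u'\|.$$

If $\eta(u)\le2<\eta(u')$, then $\|T(u)-T(u')\|\le2-\eta(u)\le48\|u-u'\|$. Subdividing segments gives the global Lipschitz bound.

*Statement 3. If $j\le n-2$ and $|\langle u,a_l\rangle|\le\frac15$ for $l>j$, then $T(u)$ depends only on $u,a_1,\dots,a_{j+2}$, and $\|u-T(u)\|\ge\frac1{384}$.*

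For $t\ge j+1$, some coordinate of $\gamma(t)$ with index above $j$ is at least $\frac12$, so $\|u-\gamma(t)\|>\frac14$. Hence only parameters below $j+1$ matter in deciding whether $\eta(u)\le2$ and, if so, in computing $\eta(u)$ and $t(u)$. Moreover $s(u)\le t_0+1<j+2$. This proves the first claim.

For the second claim, we distinguish three cases.

*Case 1: $\eta(u)\le\frac18$.* Then $t_0+\frac12\le s(u)\le n$ and $T(u)=\gamma(s(u))$. Statement 1 gives $\|T(u)-\gamma(t_0)\|\ge\frac16$, so $\|u-T(u)\|\ge\frac16-\frac1{384}$.

*Case 2: $\eta(u)>\frac18$ and $T(u)\in\Gamma$.* Then $\|u-T(u)\|\ge\eta(u)/48>\frac1{384}$.

*Case 3: $T(u)\notin\Gamma$.* Since $[0,a_1]\subset\Gamma$, we must have $1<\eta(u)<2$ and $s(u)>1$. Then $s(u)=t(u)-3<t_0-2$. So $T(u)\perp\gamma(t_0)$ and $\|\gamma(t_0)\|\ge1/\sqrt2$, whence $\|u-T(u)\|\ge1/\sqrt2-\frac1{24}$.

Finally, let $R=4\cdot384\cdot330$ and $K=8R$, and define

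$$G(Q)=P_{\mathbb B}\big(384(u-T(u))\big),\qquad u=Q/R.$$

Statements 2 and 3 give (a) and (c). If $\|Q\|\ge K$, then $\|u\|\ge8$ and $G(Q)$ is the unit vector in the direction of $u-T(u)$. Its distance from $u/\|u\|$ is at most $2\|T(u)\|/\|u\|\le\frac14$, which gives (b). $\square$

**Example 3 (many players, nonsmooth costs).** Fix $\alpha\in\{\frac14,\frac12\}$, an integer $m$ and a number $\Lambda$ with

$$2\le m\le k,\qquad\Lambda\ge1,\qquad m\Lambda\le2N^\alpha.\tag{6}$$

Then $\tau m\Lambda\le1$, and $\tau(m\Lambda)^2\le2$ if $\alpha=\frac14$.

Each player $i\le m$ chooses $u_i\in m^{-1/2}\mathbb B$. Players 1 and 2 also choose $v_1\in V$ and $v_2\in V$, respectively. The $v$-variables will create a surplus of order $\tau$ in the Minty inequality. The $u$-variables will spend this surplus to create regret for many players at once.

For $v,v'\in V$, with the convention that an empty maximum is $0$, put

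$$A(v,v')=\max_{1\le j\le n}\Big[\delta_j(v)-8\max_{l<j}\big(\delta_l(v')-\tfrac\tau4\big)_+\Big],\qquad\rho(v)=\min\Big\{\tfrac14,\ \tau\sum_j\delta_j(v)\Big\}.$$

Put $U_i=\Lambda\sqrt m\,u_i\in\Lambda\mathbb B$ and $W_i=P_{\mathbb B}(U_i)$. The game has two versions:

- in the *crowd* version, $Q_i=\sum_{l\le m,\,l\ne i}W_l$;
- in the *duel* version, $m=2$, $Q_1=U_2$ and $Q_2=-U_1$.

In both versions, define

$$h_i=\langle G(Q_i),U_i\rangle+\tfrac12\|U_i\|,\qquad\psi(h)=\begin{cases}4h,&h\ge0,\\-\ln(1-h),&h<0.\end{cases}$$

Let $\beta=\tau/(4K+6)$, $\rho_1=\rho(v_2)$ and $\rho_i=\rho(v_1)$ for $i\ge2$. The costs are

$$c_1=A(v_1,v_2)+\beta\rho_1\psi(h_1),\qquad c_2=A(v_2,v_1)+\beta\rho_2\psi(h_2),$$

$$c_i=\beta\rho_i\psi(h_i)\quad(3\le i\le m).$$

Let $x^*$ be the profile with $v_1=v_2=p$ and all $u_i=0$.

**Lemma 6** The family of Example 3 is concealed, and its costs are convex in the players' own variables. The bifunction is continuous and $4$-Lipschitz in its second variable. If $\alpha=\frac14$, it is $60$-Lipschitz in its first variable. Moreover, the following hold.

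- (a) In the crowd version with $\Lambda=1$, we have $x^*\in S_M$, and $g\ge\frac14m\beta\ln\frac32$ at every $2N$-blind point.
- (b) In both versions, $x^*\in S_V$. Let $\Lambda\ge4(1+K)^2$. At every $2N$-blind point, $g\ge\frac18\beta\ln\Lambda$ in the duel version, and $g\ge\frac1{96}m\beta\ln\Lambda$ in the crowd version with $m\ge8K$.

*Proof* We establish six statements.

*Statement 1. The convexity and continuity claims hold.*

Neither $Q_i$ nor $\rho_i\ge0$ depends on the strategy of player $i$. The functions $A(\cdot,v')$ and $u_i\mapsto h_i$ are convex, and $\psi$ is convex, increasing and $4$-Lipschitz. This proves convexity.

Write $f(x,y)=\Phi(x,y)-\Phi(x,x)$, where $\Phi(x,y)=\sum_ic_i(y_i,x_{-i})$. The two $A$-terms of $\Phi$ are together $2$-Lipschitz in $y$ and $16$-Lipschitz in $x$.

For the other terms, note that $|\psi(h_i)|\le6\Lambda$. The function $\rho$ is $1$-Lipschitz, because $\tau\sum_j\delta_j(v)=1-\langle v,p\rangle$. A change of norm $e$ in a profile changes the $U_i$ by amounts whose norms sum to at most $m\Lambda e$. It therefore changes each $Q_i$ by at most $m\Lambda e$.

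It follows that the $\psi$-terms of $\Phi$ together have Lipschitz constant at most $2\tau m\Lambda\le2$ in $y$, and at most $6\tau m\Lambda+\tau(m\Lambda)^2$ in $x$. The latter is at most $8$ when $\alpha=\frac14$. The stated constants follow.

*Statement 2. The family is concealed. At $2N$-blind points, $\rho_i=\frac14$ and $\|G(Q_i)\|=1$.*

Let $x$ be $j$-blind with $j\le2N=n/2$, and let $v'\in\{v_1,v_2\}$. By (5), $\tau\sum_l\delta_l(v')\ge\frac14$, so $\rho(v')=\frac14$.

Again by (5), each term of $A(v,v')$ with index at least $j+2$ is at most $2\tau-8\cdot\frac\tau4=0$, for every $v\in V$. The first term is nonnegative. Hence only the first $j+1$ terms matter.

Finally, $|\langle Q_i,a_l\rangle|\le m\Lambda\tau/5\le\frac15$ for $l>j$, so Lemma 5(c) applies.

*Statement 3. We have $A(p,\cdot)=0$ and $A(v_1,v_2)+A(v_2,v_1)\ge\tau\bar\rho$, where $\bar\rho=\max\{\rho(v_1),\rho(v_2)\}$.*

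The first claim is immediate. Let $\omega_j=\max\{\delta_j(v_1),\delta_j(v_2)\}$ and $\omega=\min\{\tau/4,\max_j\omega_j\}$. Since $\tau^2n=1$, we have $\omega\ge\tau\bar\rho$.

Let $j$ be the first index with $\omega_j\ge\omega$. For $l<j$ we have $\omega_l<\tau/4$, so nothing is subtracted in the $j$-th term of either maximum. One of the two values of $A$ is therefore at least $\omega$, and the other is nonnegative.

Now define $\chi(h)=4h$ for $h\ge0$ and $\chi(h)=h/(1-h)$ for $h<0$. Thus

$$\lim_{t\downarrow0}\frac{\psi(h)-\psi((1-t)h)}t=\chi(h).$$

*Statement 4. We have $\beta\sum_i\rho_i\chi(h_i)\ge-\tau\bar\rho$. In the crowd version with $\Lambda=1$, the same holds with $\psi$ in place of $\chi$.*

Since $\chi\ge-1$, the claim is clear in the duel version. In the crowd version, put $Q=\sum_lW_l$ and

$$\zeta_i=\langle G(Q_i),W_i\rangle+\tfrac14\|W_i\|\le\tfrac54.$$

Since $\|Q-Q_i\|=\|W_i\|\le1$, Lemma 5(a) gives $\zeta_i\ge\langle G(Q),W_i\rangle$. By Lemma 5(b),

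$$\sum_{i=1}^m\zeta_i\ge\langle G(Q),Q\rangle\ge-K.\tag{7}$$

This bound does not depend on $m$. We also have

$$h_i=\max\{1,\|U_i\|\}\big(\zeta_i+\tfrac14\|W_i\|\big).\tag{8}$$

If $h_i\ge0$, then (8) gives $\chi(h_i)=4h_i\ge4\zeta_i$. If $h_i<0$, then $4\zeta_i<-\|W_i\|$ by (8), and $|h_i|\le\|U_i\|$. Hence

$$\chi(h_i)\ge-\min\{1,|h_i|\}\ge-\|W_i\|>4\zeta_i.$$

By (7), $\sum_{i\ge2}\chi(h_i)\ge-4K-5$, while $\chi(h_1)\ge-1$. Since $\rho_2=\dots=\rho_m$, the first claim follows.

If $\Lambda=1$ and $h_i<0$, then $\psi(h_i)\ge h_i\ge-\|W_i\|$. So the same argument applies to $\psi$.

*Statement 5. The claims about $x^*$ hold.*

We have $c_i(x_i^*,\cdot)=0$ for all $i$. In the setting of (a), Statements 3 and 4 give $\sum_ic_i\ge0$, so $x^*\in S_M$.

In general, let $x\in\Omega$, $w\in\partial_2f(x,x)$ and $t\in(0,1]$. The convexity of $A(\cdot,v')$ and the positive homogeneity of $h_i$ in $u_i$ give

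$$\begin{aligned}\langle w,x^*-x\rangle&\le t^{-1}f\big(x,x+t(x^*-x)\big)\\&\le-A(v_1,v_2)-A(v_2,v_1)-\beta\sum_i\rho_i\,\frac{\psi(h_i)-\psi((1-t)h_i)}t.\end{aligned}$$

By Statements 3 and 4, the limit of the right side as $t\downarrow0$ is nonpositive. Thus $x^*\in S_V$.

*Statement 6. The gap bounds hold.*

Let $x$ be $2N$-blind. By Statement 2, player $i\le m$ can attain $h_i=-\Lambda/2$ by choosing $U_i=-\Lambda G(Q_i)$.

In (a), let players 1 and 2 also deviate to $p$ in their $v$-variables. Each of the $m$ players can then attain the cost $-\frac14\beta\ln\frac32$. Since $\sum_ic_i(x)\ge0$, the bound in (a) follows.

In (b), call player $i\le m$ *satisfied* if $h_i\le-K$. A satisfied player has $\|U_i\|\ge K$. An unsatisfied player has regret at least

$$\frac\beta4\big[\psi(-K)-\psi(-\Lambda/2)\big]=\frac\beta4\ln\frac{1+\Lambda/2}{1+K}\ge\frac\beta8\ln\Lambda.$$

It remains to count the unsatisfied players.

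In the duel version, suppose that both players are satisfied, and put $e_i=U_i/\|U_i\|$. Lemma 5(b) gives

$$0>\frac{h_1}{\|U_1\|}\ge\langle e_1,e_2\rangle+\frac14,\qquad0>\frac{h_2}{\|U_2\|}\ge-\langle e_1,e_2\rangle+\frac14.$$

Adding these inequalities yields a contradiction. So at least one player is unsatisfied.

In the crowd version, a satisfied player has $\zeta_i<-\frac14$ by (8). If $m'$ players are unsatisfied, then (7) gives

$$-K\le-\tfrac14(m-m')+\tfrac54m'.$$

Hence $m'\ge(m-4K)/6\ge m/12$ when $m\ge8K$. $\square$

**Proof of Theorem 3** In both examples the diameter is at most $5$, and every Lipschitz or Lipschitz-type constant that we need is at most $60$. Dilate the strategy set by $D/5$ and multiply the costs by $MD/1500$. The games of Example 2 then belong to $\mathcal G_0$, and those of Example 3 belong to $\mathcal G_\alpha$. Their dimension is at most $3nd=O(N^2\ln(2bN))$.

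By Lemma 3, it suffices to bound the gap of the unscaled games at $2N$-blind points. Recall that $\tau$ and $\beta$ are absolute multiples of $N^{-1/2}$.

(i) For $\alpha=0$ we have $\mu_N=1$, and Lemma 4 gives the bound. For $\alpha\in\{\frac14,\frac12\}$, take the crowd version with $\Lambda=1$ and $m=\max\{2,\lfloor\mu_N\rfloor\}$. Then (6) holds and $m\ge\mu_N/2$, so Lemma 6(a) gives the bound.

(ii) If $\Lambda_N<4(1+K)^2$, the logarithmic factor is bounded by an absolute constant, and the claim follows from (i) because $S_M\subset S_V$. Otherwise take $\Lambda=\Lambda_N$. Use the crowd version with $m=\lfloor\mu_N\rfloor$ if $\mu_N\ge8K$, and the duel version if $\mu_N<8K$. In both cases (6) holds, and Lemma 6(b) gives

$$g\ge\frac{\mu_N}{8K}\cdot\frac{\beta\ln\Lambda_N}8\ge\frac{\beta\,\mu_N(1+\ln\Lambda_N)}{128K}.\qquad\square$$

## 4 Conclusion

For convex games satisfying (B1) and (B2) and having a Minty solution, the optimal dimension-free gap is $MD/\sqrt N$ times an effective number of players. This number is $\min\{k,\sqrt N\}$ under continuity alone, $\min\{k,N^{1/4}\}$ under (B3), and $1$ under (B3) and (B4). In the first two cases a strongly convergent method attains the rate without a linesearch, no linesearch can improve its order, and the variational Minty condition costs a sharp logarithmic factor.

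These results count oracle calls, not the arithmetic needed for best responses and projections. The lower bounds require high dimension, and their constants have not been optimized. We have not determined the optimal rate for Lipschitz-type games when only $S_V\neq\emptyset$ is assumed.
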